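# A Classification of Higher-Order Stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasting the performance of a policy in a changing environment requires structure in the changes. Chandak et al. (2022) proposed *higher-order stationarity*: whichever policy is executed, the performance of every policy evolves as a Markov chain of its own. We determine which environments have this property. Suppose that there are finitely many environments, that any two are tied by some policy, and that a non-degeneracy condition holds. Then higher-order stationarity holds if and only if the transition matrix between environments is a linear combination of four moves: staying, restarting, jumping to an antipodal environment, and rotating along an ellipse with equal weight in both directions. Consequently, expected performance follows an affine auto-regression whose slope does not depend on the policy being evaluated. We extend the classification to environments with memory. We also show, under an algebraic non-degeneracy condition, that if each policy need only be Markovian under its own execution, then the auto-regression is at most quadratic.

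## 1 Introduction

A recommender system changes the tastes of its users, and a treatment policy changes the health of its patients. To evaluate a policy in such a system, one has to predict environments that do not exist yet. Modeling those environments is often out of reach, so it is attractive to track a single number, the performance of the policy, and extrapolate it.

Chandak et al. (2022) justify this approach with higher-order stationarity. The assumption says that the present performance of a policy, together with the policy being executed, determines the distribution of its next performance. Their estimator, OPEN, fits an auto-regression to past performances. Its analysis takes this auto-regression to be linear, and they suggest recurrent networks for other cases.

For one policy the assumption says little. If that policy performs differently in every environment, its performance identifies the environment and the assumption is automatic. However, the assumption is made for *all* policies. Whenever one policy does better in a first environment and another does better in a second, some policy between them performs equally well in both. Each such tie constrains the dynamics, and all the constraints must hold together. This leads to our question:

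*In which ways can an environment change, if the performance of every policy is to remain a Markov chain?*

**Contributions:** We give an exact answer when all pairs of environments can be tied, under a non-degeneracy condition (Theorem 1). The answer holds in every dimension and is stable under small violations of the assumption. It makes linearity of the auto-regression, with an intercept, a consequence of higher-order stationarity. It also gives an estimating equation for the slope that uses one importance ratio where OPEN uses two (Corollary 1). We then treat two weaker assumptions, which allow several lags (Theorem 2) or evaluate each policy only under its own execution (Theorem 3).

The proof of Theorem 1 has two main ideas. **(a)** Each tie defines a permutation that swaps the tied environments. A trace identity shows that, apart from restarts, the dynamics commute with all these permutations. **(b)** Tracking the ranks of the environments shows that the dynamics, apart from restarts, also commute with a cyclic permutation of all the environments. Theorems of Burnside and Schur then leave few possibilities, and Pascal's theorem produces the ellipse.

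## 2 Related Work

Forecasting performance from off-policy data was studied for passive non-stationarity by Thomas et al. (2017), Chandak et al. (2020) and Shimizu et al. (2025), and for action-dependent non-stationarity by Chandak et al. (2022). These works assume a structure and design an estimator for it. We know of no earlier characterization of higher-order stationarity.

For a fixed policy, the assumption is *strong lumpability* (Kemeny and Snell, 1960). Gurvits and Ledoux (2005) and Geiger and Temmel (2014) give criteria for one fixed function of a chain to be Markov of a given order. The closest result to ours is due to Burke and Rosenblatt (1958): if *every* function of a chain is Markov for every initial distribution, then its transition matrix is a multiple of the identity plus a matrix with identical rows. In our problem only *linear* functions of the state are available, and they cannot separate parallel differences. Theorem 1 identifies all the additional chains that this permits.

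A toy example shows the difference. A recommender chooses among several topics, of which exactly two are in fashion and pay a reward of 1. Each day, a random fashionable topic is replaced by a random unfashionable one. With four topics this process is higher-order stationary, although it is not of the Burke–Rosenblatt form. With five topics it is not higher-order stationary (Section 6).

Several of our ingredients have precedents. Affinely regular polygons arise in tomography (Gardner and McMullen, 1980) and in point sets with few slopes (Jamison, 1986). The planar conic in Lemma 5 is an instance of a theorem on 3-nets (Blokhuis et al., 2011, Theorem 5.1). Lemma 2 is an elementary instance of the principle that balanced configurations of subspaces split orthogonally (King, 1994). Lemma 4 uses the allowable sequences of Goodman and Pollack (1980), and the parity step in Lemma 6 follows Schur's method (Wielandt, 1964). The affine form of the mean parallels the characterization of linear opinion pools (McConway, 1981).

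## 3 Decision Processes with Changing Environments

**Notation:** We use the model of Chandak et al. (2022). Let $\mathcal M$ be a set of $N\ge3$ finite POMDPs with common states, observations and actions, and with episodes of at most $T$ steps. Let $\Pi$ be the set of stochastic maps from observations to actions. In episode $i$, the agent interacts with $M_i\in\mathcal M$ and observes a trajectory $H_i$ with return $G_i$. The next environment is drawn from $\mathcal T(M_i,H_i,\cdot)$.

Let $V_m(\pi)$ be the expected return of $\pi$ in $m$. We call the function $V_m:\Pi\to\mathbb R$ the *profile* of $m$, and write $J_i(\pi)=V_{M_i}(\pi)$. Executing $\pi'$ moves the environment according to the matrix
$$K_{\pi'}(m,m')=\sum_h\Pr(h\mid m;\pi')\,\mathcal T(m,h,m').$$
A policy $\pi$ *ties* $m$ and $m'$ if $V_m(\pi)=V_{m'}(\pi)$.

**Assumption 1 (higher-order stationarity; Chandak et al., 2022).** For all $\pi,\pi'\in\Pi$, if $\pi$ ties $m$ and $m'$, then $V_M(\pi)$ has the same law under $M\sim K_{\pi'}(m,\cdot)$ and under $M\sim K_{\pi'}(m',\cdot)$.

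**Problem Statement:** Given the profiles, find all the matrices $K_{\pi'}$ for which Assumption 1 holds.

## 4 Understanding Ties

If $\pi$ ties $m$ and $m'$, it also ties every pair whose difference of profiles is a multiple of $V_m-V_{m'}$. Call the tie *clean* if $\pi$ ties only those pairs, and *isolated* if it ties no pair except $\{m,m'\}$.

**Assumption 2.** No three profiles lie on a line, and every pair of environments has a clean tie.

There is an algebraic sufficient condition. Parametrize $\Pi$ by a convex set with non-empty interior, so that trajectory probabilities are polynomials of degree at most $D$. The action probabilities give $D=T$. One may also enlarge $\Pi$ by allowing a policy to be drawn at random at the start of each episode. The expected products of action probabilities, taken in their affine hull, then give $D=1$ for every horizon. Our results hold for either class of policies.

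**Assumption 3.** No three profiles lie on a line. For $m\ne m'$, the difference $V_m-V_{m'}$ takes both signs and is an irreducible real polynomial of degree $D$.

When $D=1$, a difference that takes both signs is automatically irreducible of degree $D$. For example, Assumption 3 holds for any family of bandits whose reward vectors are distinct permutations of one vector. Those vectors have equal sums and lie on a sphere.

**Proposition 1.** *(a) Assumption 3 implies Assumption 2.*

*(b) Fix everything in the POMDPs except their reward tables. For Lebesgue-almost every choice of these tables, every pair that can be tied has an isolated tie. For such tables, Assumption 2 holds as soon as every pair can be tied.*

See Appendix B.1 for the proof. Isolated ties are easy to analyze (Appendix A.1). The difficulty lies in structured families, such as the fashion example, where many differences are parallel and ties come in groups.

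## 5 Classification of the Dynamics

**5.1 The Permitted Moves.** Center the profiles by setting $x_m=V_m-\frac1N\sum_{m'}V_{m'}$. Let $S=\{x_m\}$, identify $m$ with $x_m$, and let $E$ be the span of $S$. Give $E$ the inner product in which the uniform distribution on $S$ has identity covariance. Define a cyclic group $\mathcal R$ acting on $\mathcal M$ as follows.

| Geometry of $S$ | $\mathcal R$ |
|---|---|
| $\dim E=2$ and $S$ lies on a circle about $0$ | all rotations that preserve $S$ |
| otherwise, if $S=-S$ | $\{I,-I\}$ |
| otherwise | $\{I\}$ |

**Theorem 1.** *Under Assumption 2, Assumption 1 holds if and only if for every $\pi'$ there are $\nu:\mathcal M\to\mathbb R$ and $\gamma:\mathcal R\to\mathbb R$ such that*
$$K_{\pi'}(m,m')=\nu(m')+\sum_{R\in\mathcal R}\gamma(R)\,\mathbb 1\{m'=Rm\},\qquad \gamma(R)=\gamma(R^{-1}).\tag{1}$$
*Moreover, if the pairs of laws in Assumption 1 differ by at most $\varepsilon$ in total variation, then each $K_{\pi'}$ is entrywise within $2N^2\varepsilon$ of a matrix of the form (1).*

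See Appendices B.2–B.6 for the proof. With non-negative coefficients, (1) says that the environment restarts from a distribution proportional to $\nu$, stays, jumps to its antipode, or rotates with equal probability in both directions. Negative coefficients are allowed provided the matrix is stochastic.

The executed policy can influence only $\nu$ and $\gamma$. If $\mathcal R$ is trivial, the probability of entering $m'$ is the same from every other environment, however near or far that environment is.

**5.2 Consequences for Auto-Regression.** Suppose that data are collected by a fixed policy $\beta$ whose support contains that of $\pi$. Let $\rho_i$ be the importance ratio of $\pi$ to $\beta$ for the trajectory $H_i$.

**Corollary 1.** *Under Assumptions 1 and 2, for all $\pi,\pi'\in\Pi$,*
$$\mathbb E_{\pi'}[J_{i+1}(\pi)\mid M_i]=\theta_{\pi'}J_i(\pi)+b_{\pi'}(\pi),\tag{2}$$
*where the slope $\theta_{\pi'}$ does not depend on $\pi$. Consequently,*
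$$\mathbb E_\beta\big[\rho_iG_{i+1}-\theta_\pi G_i-b_\pi(\beta)\,\big|\,H_1,\dots,H_{i-1}\big]=0.\tag{3}$$

See Appendix B.6 for the proof. OPEN corrects twice, with the weight $\rho_i\rho_{i+1}$. Equation (3) shows that the slope caused by executing $\pi$ also appears in the performance of $\beta$, for which $\rho_{i+1}$ is unnecessary. The equation does not determine the intercept $b_\pi(\pi)$.

**5.3 Several Lags.** Chandak et al. also propose conditioning on several past performances. Say that the *$p$-lag assumption* holds if, for all $\pi$ and $\pi'$, the law of $J_{i+1}(\pi)$ under execution of $\pi'$, given $(M_{i-p+1},\dots,M_i)$, depends only on $(J_{i-p+1}(\pi),\dots,J_i(\pi))$. This is required for all windows of environments that can occur.

**Theorem 2.** *(a) In the model of Section 3, if every constant window $(m,\dots,m)$ can occur, then the $p$-lag assumption is equivalent to Assumption 1.*

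*(b) Let $\mathcal T$ depend on the last $p$ environments, let every window be able to occur, and let Assumption 2 hold. If $\mathcal R$ has at least three orbits, then the $p$-lag assumption holds if and only if every transition kernel has the form*
$$K_{\pi'}(m_1,\dots,m_p;m')=\nu(m')+\sum_{k=1}^p\sum_{R\in\mathcal R}\gamma_k(R)\,\mathbb 1\{m'=Rm_k\},\qquad\gamma_k(R)=\gamma_k(R^{-1}).$$
*For any number of orbits, the $p$-lag assumption makes the expected next performance affine in the last $p$ performances, with slopes that do not depend on the evaluated policy.*

See Appendix B.7 for the proof. For trivial $\mathcal R$ and non-negative coefficients, the environment either restarts or copies one of its last $p$ values. This is the discrete auto-regression of Jacobs and Lewis (1983).

**5.4 Evaluating a Policy under Its Own Execution.** To forecast the result of deploying $\pi$, it is enough to have Assumption 1 with $\pi'=\pi$. Suppose this is required for every $\pi$. Under passive non-stationarity nothing changes, because $K_{\pi'}$ does not depend on $\pi'$. Under active non-stationarity the requirement is weaker, and it admits exactly one more degree.

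**Theorem 3.** *Let Assumption 3 hold. Suppose that, for every $\pi$, the mean $\mathbb E_\pi[J_{i+1}(\pi)\mid M_i=m]$ depends on $m$ only through $V_m(\pi)$. Then there are a constant $a$ and polynomials $\theta,b$ such that*
$$\mathbb E_\pi[J_{i+1}(\pi)\mid M_i]=a\,J_i(\pi)^2+\theta(\pi)J_i(\pi)+b(\pi)\qquad\text{for all }\pi.$$
*The value $a=1$ occurs in processes that satisfy Assumption 1 whenever $\pi'=\pi$.*

See Appendix B.8 for the proof.

## 6 Analysis of Examples

***Q1. Why does the number of topics matter in the fashion example?***

The reward vectors are permutations of one another, so Assumption 3 holds. With four topics they form an octahedron. The environment moves uniformly to any vertex other than itself and its antipode, which is (1) with $\nu\equiv\frac14$ and $\gamma(\pm I)=-\frac14$.

With five topics, $\mathcal R$ is trivial. The environment $\{1,3\}$ can be entered from $\{1,2\}$ but not from $\{4,5\}$, so (1) fails.

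***Q2. Is seasonal change permitted?***

Let arm $a\in\{0,1,2\}$ pay $\cos(2\pi m/N+2\pi a/3)$ in season $m\in\mathbb Z_N$. The profiles form a regular polygon and satisfy Assumption 3. Let the season advance with probability $p_+$, go back with probability $p_-$, and otherwise pause. This matrix is doubly stochastic, so $\nu$ in (1) would be constant and the matrix symmetric. Hence Assumption 1 holds exactly when $p_+=p_-$.

If $p_+=1$, two lags suffice, because $J_{i+1}=2\cos(2\pi/N)J_i-J_{i-1}$. If $p_+\ne p_-$ and pauses have positive probability, Theorem 2(a) shows that no finite number of lags suffices.

***Q3. What about wear and tear?***

In the RoboToy domain of Chandak et al., wear multiplies a positive profile by a factor below one. No policy ties two different levels of wear, so Assumption 1 imposes no constraint. Our restrictions concern changes that help some policies and hurt others.

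## 7 Conclusion

When all environments can be tied and the profiles are non-degenerate, higher-order stationarity permits only stays, restarts, antipodal jumps and symmetric rotations. In this setting a non-linear auto-regression adds nothing, and directed seasonal drift is excluded. Our results are structural and give no finite-sample guarantees. We leave open the classification for collinear profiles, and for non-generic families in which only some pairs can be tied.

# Appendix

## A Frequently Asked Questions

### A.1 What if only some pairs can be tied?

Take reward tables as in Proposition 1(b), and let $\mathcal G$ be the graph of pairs that can be tied. Then Assumption 1 holds if and only if every column $K_{\pi'}(\cdot,z)$ is constant on each component of $\mathcal G-z$.

Indeed, an isolated tie of $m$ and $m'$ forces their rows to agree outside $\{m,m'\}$. Conversely, two such rows give equal mass to every level set of any policy that ties $m$ and $m'$. In particular, if $\mathcal G$ is 2-connected, only stays and restarts remain, as in the theorem of Burke and Rosenblatt.

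### A.2 Can collinear profiles be allowed?

Not without enlarging the list. Take the seasonal example with $N=6$ and add an environment with zero rewards at the center. From each vertex, move uniformly to all seven environments. From the center, stay with probability $\frac17$ and move to vertex $j$ with probability $(1+(-1)^j)/7$.

A policy that ties the center to a vertex is constant along lines parallel to that diagonal. The signs $(-1)^j$ cancel on each such line, so Assumption 1 holds. The matrix is not of the form (1), even if all six rotations are allowed. The central row makes $\nu$ non-constant on the vertices, while the average of the other rows makes it constant.

### A.3 Does finiteness matter?

Yes. Every linear projection of an isotropic random walk on a sphere is Markov, in any dimension. Theorem 1 shows that, for finite sets with no three points collinear, moves other than stays, restarts and antipodal jumps exist only in the plane.

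## B Proofs

We use two classical results. A *block system* of a transitive permutation group is an invariant partition. The group is *primitive* if it has only the two trivial block systems.

**Burnside–Schur theorem** (Wielandt, 1964; see also Wildon, 2017, Theorems 1.1, 1.2 and 6.1). *Let a primitive group on $q$ points contain a $q$-cycle. Then either it is 2-transitive, or $q$ is prime and the points can be labeled by $\mathbb Z_q$ so that every element has the form $t\mapsto at+b$.*

**Converse of Pascal's theorem.** *Let six points in a plane, no three collinear, form a possibly self-crossing hexagon whose three pairs of opposite sides are parallel. Then they lie on a conic.*

### B.1 Existence of Clean Ties

The following fact is standard.

**Lemma 1.** *An irreducible real polynomial $g$ that takes both signs on $\Pi$ divides every polynomial $P$ that vanishes on $\{g=0\}\cap\Pi$.*

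*Proof.* Choose two interior points where $g$ has opposite signs, and coordinates $(y,t)$ in which they differ only in $t$. If $g\nmid P$, Gauss's lemma gives polynomials $A,B$ such that $Ag+BP=r(y)$ with $r\ne0$. For every $y$ in an open set, $g(y,\cdot)$ has a zero inside $\Pi$, so $r(y)=0$. This is a contradiction. ∎

*Proof of Proposition 1.* (a) Let $g=V_m-V_{m'}$, and let $P$ be the product of all the differences of profiles that are not proportional to $g$. Then $g\nmid P$. Lemma 1 gives a policy with $g=0$ and $P\ne0$, which is a clean tie.

(b) For fixed $\pi$, the value $V_k(\pi)$ is a non-zero linear function of the reward table of $k$. Fix the tables of $m$ and $m'$, and a policy that ties them, if there is one. Every other pair contains a third environment, so a tie of that pair is a non-trivial affine equation in the remaining tables. The tie of $m$ and $m'$ is therefore isolated for almost all remaining tables. The exceptional set is semialgebraic, hence measurable, and it is null by Fubini's theorem.

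If every pair has an isolated tie, the profiles are distinct. No three are collinear, since a tie of two of them would include the third. ∎

### B.2 From Ties to Symmetries

In Lemmas 2–7, $S$ is any set of $N\ge3$ points with no three collinear, translated to have centroid $0$, and $E$ is its span. A *direction* is a line through $0$ spanned by the difference of two points of $S$.

For a direction $v$, let $\sigma_v$ swap all pairs of points whose difference lies in $v$, and fix the other points. This is well defined because no three points are collinear. We identify permutations with their matrices.

Let $\Gamma$ be the group generated by the $\sigma_v$, and let $\mathcal C$ be the algebra of real matrices that commute with $\Gamma$. The indicator matrices of the orbits of $\Gamma$ on $S\times S$ form a basis of $\mathcal C$. Any two points are swapped by some $\sigma_v$. Hence $\Gamma$ is transitive, all matrices in $\mathcal C$ are symmetric, and $\mathcal C$ is commutative.

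Let $P_v=(I-\sigma_v)/2$, which is an orthogonal projection. Call a matrix $K$ with constant row sums *admissible* if $P_vK(I-P_v)=0$ for all $v$. Equivalently, any two rows swapped by $\sigma_v$ give equal mass to each orbit of $\sigma_v$. Matrix norms below are Frobenius norms.

**Lemma 2.** *Let $K$ have constant row sums. Let $\nu$ be its vector of column means, and let $K_0=K-\mathbf 1\nu^\top$. Then*
$$\sum_v\|\sigma_vK_0\sigma_v-K_0\|^2=8\sum_v\|P_vK(I-P_v)\|^2.\tag{4}$$
*In particular, $K$ is admissible if and only if $K_0\in\mathcal C$.*

*Proof.* Every pair of points belongs to exactly one direction, so
$$\sum_vP_v=\tfrac12\big(NI-\mathbf 1\mathbf 1^\top\big).$$
Since $K_0\mathbf 1=K_0^\top\mathbf 1=0$, it follows that
$$\sum_v\|K_0P_v\|^2=\tfrac N2\|K_0\|^2=\sum_v\|P_vK_0\|^2.$$
Subtracting $\sum_v\|P_vK_0P_v\|^2$ from both ends gives
$$\sum_v\|(I-P_v)K_0P_v\|^2=\sum_v\|P_vK_0(I-P_v)\|^2.$$
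Now $\sigma_vK_0\sigma_v-K_0=-2P_vK_0(I-P_v)-2(I-P_v)K_0P_v$, and these two terms are orthogonal. Since $P_vK_0=P_vK$, this proves (4). ∎

**Lemma 3.** *(a) If $K$ is admissible, there are $\theta\in\mathbb R$ and $b\in E$ such that $\sum_zK(x,z)z=\theta x+b$ for all $x\in S$.*

*(b) Let $N$ be odd and $S=\{y_j:j\in\mathbb Z_N\}$. Suppose that $y_i-y_j$ is parallel to $y_k-y_l$ whenever $i+j=k+l$, $i\ne j$ and $k\ne l$. Then $S$ is an affine image of a regular $N$-gon.*

*Proof.* (a) Write $\Phi(x)=\sum_zK(x,z)z$, and let $x-y$ span $v$. A linear functional $u$ that vanishes on $v$ is constant on the orbits of $\sigma_v$, so $u(\Phi(x))=u(\Phi(y))$. Thus $\Phi(x)-\Phi(y)=\theta_{xy}(x-y)$ for a scalar $\theta_{xy}$. Summing around a triangle, whose vertices are not collinear, gives $\theta_{xy}=\theta_{yz}=\theta_{zx}$. All the $\theta_{xy}$ are therefore equal.

(b) Every $\sigma_v$ acts on the labels as $k\mapsto a-k$ for some $a$, so the adjacency matrix of the cycle $\mathbb Z_N$ is admissible. By (a), $y_{j-1}+y_{j+1}=\theta y_j+b$, and summing over $j$ gives $b=0$. All coordinates of $(y_j)$ thus lie in one eigenspace of the cycle. Hence $y_j=\cos(2\pi tj/N)\,w+\sin(2\pi tj/N)\,w'$ for an integer $t$ and vectors $w,w'$. The points are distinct and not collinear, so $t$ is prime to $N$ and $w,w'$ are independent. ∎

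### B.3 A Hidden Cycle

**Lemma 4.** *There is an $N$-cycle on $S$ that commutes with every matrix in $\mathcal C$.*

*Proof.* Choose linear functionals $u,u'$ such that $u$ vanishes on no direction and the ratio $u'/u$ takes distinct values on distinct directions. Let $u_t=u\cos t+u'\sin t$ for $0\le t\le\pi$. Each direction is annihilated at exactly one time, and these times are distinct. At all other times, let $\iota_t(1),\dots,\iota_t(N)$ list $S$ in decreasing order of $u_t$.

Just before $v$ is annihilated, the pairs swapped by $\sigma_v$ occupy adjacent ranks $(k,k+1)$, with $k$ in a set $I_v$. The pairs are disjoint, so $I_v$ contains no two consecutive integers. Just afterwards, the list $\iota_t$ has been replaced by $\sigma_v\circ\iota_t$. Every $k\in\{1,\dots,N-1\}$ lies in some $I_v$, because the top $k$ points at the final time are the bottom $k$ points at time $0$.

Fix $C\in\mathcal C$. Since $C$ commutes with each $\sigma_v$, the symmetric matrix $\kappa(i,j)=C(\iota_t(i),\iota_t(j))$ does not depend on $t$. It commutes with $\prod_{k\in I_v}(k\ \ k{+}1)$, and therefore preserves the $(-1)$-eigenspace of this permutation. That eigenspace has the orthogonal basis $\{e_k:k\in I_v\}$, where $e_k=\delta_k-\delta_{k+1}$ and the $\delta_k$ are the standard basis vectors.

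Write $\kappa e_k=\sum_l\tau_{lk}e_l$. If $\tau_{lk}\ne0$, choose $v$ with $k\in I_v$. Then $l\in I_v$ as well, and
$$\tau_{lk}=\tfrac12\langle\kappa e_k,e_l\rangle=\tau_{kl}.$$
So $\tau$ is symmetric, and $\tau_{k,k+1}=0$ for every $k$.

The Gram matrix of $e_1,\dots,e_{N-1}$ is $2I-A$, where $A$ is the adjacency matrix of a path. Symmetry of $\kappa$ says that $(2I-A)\tau$ is symmetric. Hence $A\tau=\tau A$, that is,
$$\tau_{k-1,l}+\tau_{k+1,l}=\tau_{k,l-1}+\tau_{k,l+1}\qquad(1\le k,l\le N-1),\tag{5}$$
where entries with an index $0$ or $N$ are zero.

We claim that $\tau_{kl}=0$ whenever $s=k+l$ is odd, and use induction on $s$. The anti-diagonal $s=1$ contains only boundary entries. If the anti-diagonal $s-2$ vanishes, then (5) with $k+l=s-1$ shows that all the entries of $\tau$ on the anti-diagonal $s$ are equal. One of them is $\tau_{(s-1)/2,(s+1)/2}=0$, which proves the claim.

Thus $\kappa$ preserves the span of the $e_k$ with $k$ odd, and the span of those with $k$ even. Being symmetric, it commutes with the orthogonal projections onto these spans. It therefore commutes with $\prod_{k\text{ odd}}(k\ \ k{+}1)$ and with $\prod_{k\text{ even}}(k\ \ k{+}1)$. The product of these two permutations is an $N$-cycle that does not depend on $C$. Transfer it to $S$ by $\iota_0$. ∎

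### B.4 Blocks

A *rotation of an ellipse* is an affine map that becomes a rotation about the center in coordinates where the ellipse is a circle.

**Lemma 5.** *Let $\Gamma$ have a block system with blocks of size $h$, where $2\le h<N$. If $h=2$, the blocks are the pairs $\{x,-x\}$. If $h\ge3$, then $S$ lies on an ellipse and is invariant under a rotation of it of order $h$.*

*Proof.* Let $B\ne B'$ be blocks and fix $x\in B$. The differences $x-y$ with $y\in B'$ span $h$ distinct directions. For each of them, $\sigma_v$ maps $B$ onto $B'$, so it matches the two blocks by segments parallel to $v$. The difference of their centroids then lies in two distinct directions and is zero. All blocks therefore have centroid $0$, which settles $h=2$.

Let $h\ge3$. Map $E$ to the plane by $(u,u')$ from Lemma 4. This map keeps distinct directions distinct. Consider the convex hull of the image of $B\cup B'$. A supporting line in one of the $h$ directions contains a point and its partner. The hull thus has at least $2h$ edges, so all $2h$ points are vertices. Label them cyclically as $y_i$, $i\in\mathbb Z_{2h}$.

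A perfect matching of the vertices of a convex polygon by parallel chords starts at an edge and proceeds by nested chords. It has the form $i\mapsto a-i$ with $a$ odd. Our $h$ matchings use all $h$ odd residues. Hence $B$ and $B'$ are the two parity classes, and in $E$ itself,
$$y_i-y_j\ \parallel\ y_k-y_l\qquad\text{whenever }i+j=k+l\text{ is odd}.\tag{6}$$
In particular $y_{i+3}-y_i\parallel y_{i+2}-y_{i+1}$, so all the $y_i$ lie in one plane.

By (6), the hexagon $y_i\,y_{i+3}\,y_{i+4}\,y_{i+1}\,y_{i+2}\,y_{i+5}$ has parallel opposite sides. Any six consecutive points therefore lie on a conic. Five points with no three collinear determine a unique conic, which is non-degenerate. So $B\cup B'$ lies on a single non-degenerate conic $\{Q=0\}$.

Let $w$ span one of the $h$ directions, and let $Q_2$ be the quadratic part of $Q$. A chord in this direction meets the conic in exactly two points, so $Q_2(w)\ne0$. The matching sends $y$ to the other point of the conic on $y+\mathbb Rw$, namely
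$$y-\frac{\nabla Q(y)\cdot w}{Q_2(w)}\,w.$$
This map is an affine reflection of the plane. It preserves $B\cup B'$, so it fixes the centroid $0$.

These reflections generate a finite linear group that is transitive on $B\cup B'$. The group contains the map $y_i\mapsto y_{i+2}$, which has determinant $1$ and order $h$. In an invariant inner product, $B$ and $B'$ are therefore regular $h$-gons inscribed in one circle. A regular polygon has scalar covariance, so $B$ alone determines the plane and the circle. Letting $B'$ vary completes the proof. ∎

### B.5 Three Possibilities

When $S=-S$, let $F$ be the permutation $x\mapsto-x$.

**Lemma 6.** *At least one of the following holds.*

*(a) $\mathcal C=\operatorname{span}(\mathbf 1\mathbf 1^\top,I)$, that is, $\Gamma$ is 2-transitive.*

*(b) $S=-S$ and $\mathcal C=\operatorname{span}(\mathbf 1\mathbf 1^\top,I,F)$.*

*(c) $S$ lies on an ellipse and is invariant under a non-trivial rotation of it.*

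*Proof.* Let $\bar\Gamma\supseteq\Gamma$ be the group of all permutations that commute with $\mathcal C$. The two groups have the same orbits on pairs, and hence the same block systems. By Lemma 4, $\bar\Gamma$ contains an $N$-cycle.

*Step 1: the primitive case.* Suppose that $\bar\Gamma$ is primitive and (a) fails. By the Burnside–Schur theorem, $N$ is an odd prime and $\bar\Gamma$ acts affinely on $\mathbb Z_N$. Every affine involution has the form $t\mapsto a-t$, so Lemma 3(b) applies and gives (c).

If there is a non-trivial block system with blocks of size at least three, Lemma 5 gives (c). It remains to treat the case where $N=2q$ and the pairs $\{x,-x\}$ form the only non-trivial block system.

*Step 2: signs do not affect orbits of pairs from different blocks.* Label $S$ by $\mathbb Z_N$ along the cycle of Lemma 4. The blocks are cosets of a subgroup, so $F$ is the shift by $q$. The orbits on pairs have circulant indicator matrices $C_X(i,j)=\mathbb 1\{j-i\in X\}$. The sets $X$, which we call *basic*, partition $\mathbb Z_N$ and satisfy $X=-X$. Both $\{0\}$ and $\{q\}$ are basic.

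Let $X$ be any other basic set. Since $C_XF\in\mathcal C$, the set $X+q$ is a union of basic sets. So it equals $X$ or is disjoint from $X$. Suppose it is disjoint. Then $j\mapsto2j$ is injective on $X$, and
$$C_X^2\equiv C_{2X}\pmod 2,\qquad\text{where }2X=\{2j:j\in X\}.$$
As $C_X^2\in\mathcal C$, the set $2X$ is a union of basic sets. The components of the graph $C_{2X}$ thus form a block system. It is non-trivial because $0\notin2X\subseteq2\mathbb Z_N$, so $2X=\{q\}$. By injectivity $X=\{j\}$, and $X=-X$ gives $2j=0\ne q$. This contradiction proves that $X+q=X$.

It follows that (b) holds if $\bar\Gamma$ is 2-transitive on the $q$ blocks. Assume it is not. Its action on the blocks contains a $q$-cycle. The action is primitive, since there is no coarser non-trivial block system. So $q$ is prime, and the blocks can be written as $\{\pm x_j\}$, $j\in\mathbb Z_q$, with an affine action on the labels. Any two blocks can be swapped, which for $q\le3$ gives 2-transitivity. Hence $q\ge5$.

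*Step 3: squaring the points.* Choose coordinates on $E$ and put $z_j=x_jx_j^\top$. The $x_j$ are pairwise independent because no three points of $S$ are collinear. Any three $z_j$ are then linearly independent: a product of two linear functionals can vanish at $x_j$ and $x_k$ without vanishing at $x_i$.

Let $i+j=k+l$ with $i\ne j$ and $k\ne l$. The involutions with directions $x_i-x_j$ and $x_i+x_j$ both act on the blocks as $t\mapsto i+j-t$. They move $x_k$ into $\{\pm x_l\}$ along different directions. The two directions $x_k\pm x_l$ therefore coincide, in some order, with the two directions $x_i\pm x_j$. Since
$$2(z_i-z_j)=(x_i-x_j)(x_i+x_j)^\top+(x_i+x_j)(x_i-x_j)^\top,$$
we get $z_i-z_j\parallel z_k-z_l$. By Lemma 3(b), the $z_j$ lie on an ellipse in an affine plane $\Lambda$. This plane misses $0$, by independence.

If three of the $x_j$ were independent, a combination of their three matrices would have rank equal to its number of non-zero coefficients. A fourth $z_l$ is such a combination and has rank one, which contradicts pairwise independence. So $\dim E=2$, and $\Lambda$ consists of the symmetric matrices $z$ with $\operatorname{tr}(Qz)=1$, for some symmetric $Q$. Thus $S$ lies on the conic $x^\top Qx=1$.

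The determinant is a polynomial of degree at most two on $\Lambda$, and it is non-zero at $(z_0+z_1)/2$. It vanishes at $q\ge5$ points of an ellipse, so its zero set is that ellipse. This bounded set contains $xx^\top$ whenever $x^\top Qx=1$. The conic $x^\top Qx=1$ is therefore bounded, and (c) holds with the half-turn. ∎

### B.6 Ellipses and the Proof of Theorem 1

**Lemma 7.** *Let $S$ lie on an ellipse, and let $H$ be the group of its rotations that preserve $S$. Then every $C\in\mathcal C$ is a linear combination of $\mathbf 1\mathbf 1^\top$ and the sums of permutation matrices $R+R^{-1}$ with $R\in H$.*

*Proof.* Identify the ellipse with $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $H$ with a finite subgroup. Two chords are parallel exactly when their endpoints have equal sums. So $\Gamma$ is generated by the maps $\sigma_a$, $a\in\mathbb T$, that send $x$ to $a-x$ on $S\cap(a-S)$ and fix the other points. The set $S\cap(a-S)$ is a union of cosets of $H$.

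For $x,y\in S$ and $r\in H$, applying $\sigma_{x+y}$ gives $C(x,x+r)=C(y,y-r)$. Thus $C(x,x+r)$ is an even function of $r$ that does not depend on $x$. It remains to show that $C$ takes a single value on pairs from different cosets. Assume that $S$ contains at least two cosets.

The quotient $S/H$ is a subset of the circle $\mathbb T/H$, and no non-trivial rotation preserves it. The map $\sigma_a$ induces the corresponding map $\sigma_{a+H}$ of $S/H$. We claim that this action is 2-transitive. For two or three cosets this is clear, since any two can be swapped.

For four or more cosets, apply Lemma 6 to $S/H$. If this set were centrally symmetric, it would contain an inscribed parallelogram, which is a rectangle. The half-turn of the circle would then preserve it. This excludes (b), and it excludes (c) for four points, where the rotation has order two or four. For five or more points the ellipse in (c) is the circle itself, so (c) is again excluded. The claim follows.

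Next, there is an $a\in S+S$ with $a-S\ne S$. Otherwise $S=2x-S=x+y-S$ for all $x,y\in S$, which gives $y-x\in H$. Choose $x\in S\cap(a-S)$ and $y\in S\setminus(a-S)$. For $r\in H$, the map $\sigma_{a+r}\sigma_a$ sends $x$ to $x+r$ and fixes $y+H$ pointwise. So on $(x+H)\times(y+H)$, the entries of $C$ do not depend on the first argument.

By 2-transitivity, this holds for every ordered pair of distinct cosets. By symmetry, $C$ is constant on each such pair of cosets. By 2-transitivity again, the constants agree. ∎

*Proof of Theorem 1.* **Sufficiency.** Evaluation at $\pi$ is a linear functional $u$ on $E$, and $V_m(\pi)$ equals $u(x_m)$ plus a constant. It suffices to show that, for $R\in\mathcal R$, the value $u(x)$ determines the multiset $\{u(Rx),u(R^{-1}x)\}$. This is clear for $R=\pm I$. On a circle, choose the angle $\phi$ so that $u=c\cos\phi$. If $c\ne0$, then $u$ determines $\phi$ up to sign, and hence determines $\{c\cos(\phi+\alpha),c\cos(\phi-\alpha)\}$. The case $c=0$ is trivial.

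**Necessity.** Let $K=K_{\pi'}$. For each direction $v$, a clean tie gives a policy whose level sets on $\mathcal M$ are exactly the orbits of $\sigma_v$. Assumption 1 therefore makes $K$ admissible. By Lemma 2, $K=\mathbf 1\nu^\top+C$ with $C\in\mathcal C$.

In cases (a) and (b) of Lemma 6, this is of the form (1). In case (c), Lemma 7 gives (1) once we know that $H\subseteq\mathcal R$. The center of the ellipse is the centroid $0$, since a non-trivial rotation fixes only the center. If $|H|=2$, then $H=\{\pm I\}\subseteq\mathcal R$. If $|H|\ge3$, the covariance of $S$ is scalar in coordinates where the ellipse is a circle, so $H=\mathcal R$.

**Stability.** Let $\sigma_v$ swap $x$ and $y$, and put $w=(K(x,\cdot)-K(y,\cdot))(I-P_v)$. This vector sums to zero and satisfies $\|w\|_1\le2\varepsilon$, so $\|w\|_2^2\le2\varepsilon^2$. The pair contributes $\frac12\|w\|_2^2\le\varepsilon^2$ to $\|P_vK(I-P_v)\|^2$. Both sides of (4) are therefore at most $8\binom N2\varepsilon^2\le4N^2\varepsilon^2$.

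Two ordered pairs in one orbit of $\Gamma$ are joined by a simple path of fewer than $N^2$ steps of the form $(x,y)\mapsto(\sigma_vx,\sigma_vy)$. The squared changes of $K_0$ along the path are distinct terms on the left of (4). By Cauchy–Schwarz, $K_0$ varies by at most $2N^2\varepsilon$ on each orbit. Averaging $K_0$ over the orbits gives a matrix of $\mathcal C$ within this entrywise distance. Adding $\mathbf 1\nu^\top$ gives a matrix of the form (1). ∎

*Proof of Corollary 1.* Apply Lemma 3(a) to $K_{\pi'}$ and evaluate at $\pi$ to obtain (2). By importance sampling and (2),
$$\mathbb E_\beta[\rho_iG_{i+1}\mid M_i]=\sum_{m'}K_\pi(M_i,m')V_{m'}(\beta)=\theta_\pi J_i(\beta)+b_\pi(\beta).$$
Also $\mathbb E_\beta[G_i\mid M_i]=J_i(\beta)$. Given $M_i$, the trajectories $H_i,H_{i+1}$ are independent of the earlier ones, so (3) follows. ∎

### B.7 Several Lags

*Proof of Theorem 2.* (a) Assumption 1 implies the $p$-lag assumption. Conversely, if $\pi$ ties $m$ and $m'$, the windows $(m,\dots,m)$ and $(m',\dots,m')$ have the same performances. Applying the $p$-lag assumption to them gives Assumption 1.

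(b) Sufficiency follows from Theorem 1 by changing one argument at a time. For necessity, let $k(x_1,\dots,x_p)\in\mathbb R^S$ be the distribution of the next environment. Freezing all arguments but one gives an admissible matrix.

We use the following observation. Let $\psi$ map $S$ to a vector space, with differences spanning at least two dimensions. Suppose that $\Phi(x_1,\dots,x_p)$ has the form $\alpha\psi(x_k)+c$ in each argument $x_k$, where $\alpha$ and $c$ may depend on the other arguments. Computing a mixed difference in two arguments in both orders gives
$$(\alpha(z)-\alpha(w))\,(\psi(x)-\psi(y))=(\alpha'(x)-\alpha'(y))\,(\psi(z)-\psi(w)).$$
Choose $x,y$ with $\psi(x)-\psi(y)$ outside the span of $\psi(z)-\psi(w)$. Then $\alpha(z)=\alpha(w)$. Hence $\Phi=c_0+\sum_k\alpha_k\psi(x_k)$ with constant coefficients.

By Lemma 3(a), the observation applies to the mean of the next centered profile, with $\psi(x)=x$. This proves the statement about expected performance.

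For the kernel itself, decompose the zero-sum vectors in $\mathbb R^S$ into the joint eigenspaces $W_j$ of $\mathcal C$. Their orthogonal projections $Q_j$ belong to $\mathcal C$. The cyclic group $\mathcal R$ acts freely with $r\ge3$ orbits, so each of its characters occurs at least $r-1$ times in the complexified zero-sum space. By the proof of Theorem 1, $\mathcal C$ acts by scalars on each character space. Therefore $\dim W_j\ge2$.

By Lemma 2, the observation applies to $\Phi=Q_jk$ with $\psi(x)=Q_j\delta_x$. Summing over $j$ gives
$$k(x_1,\dots,x_p)=c+\sum_{l=1}^pC_l\,\delta_{x_l},\qquad C_l\in\mathcal C.$$
The description of $\mathcal C$ in the proof of Theorem 1 gives the stated form. ∎

### B.8 Quadratic Auto-Regression

*Proof of Theorem 3.* The function
$$q_m(\pi)=\sum_{m'}K_\pi(m,m')V_{m'}(\pi)$$
is a polynomial of degree at most $2D$. Call a family of polynomials *compatible* if $V_m-V_{m'}$ divides the difference of its members indexed by $m$ and $m'$, for all $m\ne m'$. By hypothesis, $q_m=q_{m'}$ at every tie of $m$ and $m'$. Lemma 1 shows that $(q_m)$ is compatible.

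Fix $m_1$, and for $m\ne m_1$ put $q'_m=(q_m-q_{m_1})/(V_m-V_{m_1})$. These polynomials have degree at most $D$, and
$$q_m-q_{m'}=(V_m-V_{m_1})(q'_m-q'_{m'})+(V_m-V_{m'})\,q'_{m'}.$$
The irreducible polynomials $V_m-V_{m_1}$ and $V_m-V_{m'}$ are not proportional, because no three profiles are collinear. So $(q'_m)$ is compatible.

Repeat the construction with a second environment $m_2$. The result is a compatible family of constants, which must all equal one number $a$. Thus, for every $m$,
$$q_m=q_{m_1}+(V_m-V_{m_1})\big(q'_{m_2}+a\,(V_m-V_{m_2})\big).$$
Expanding in powers of $V_m$ proves the formula.

For sharpness, take environments with returns in $[0,1]$. Let the environment persist with probability $G_i$, and otherwise reset to a fixed $m_0$. When $\pi$ is executed, $J_{i+1}(\pi)$ equals $J_i(\pi)$ with probability $J_i(\pi)$, and equals $V_{m_0}(\pi)$ otherwise. This law depends only on $\pi$ and $J_i(\pi)$, and its mean is $J_i(\pi)^2+(1-J_i(\pi))V_{m_0}(\pi)$. ∎
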